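# RATEWISE EFFICIENT REGRESSION WITHOUT LOGARITHMIC LOSS UNDER NORMAL SCALE MIXTURES AND RELATED SYMMETRIC ERRORS

Claude

*Autonomous unpublished manuscript*

*Abstract:* We study linear regression in fixed dimension, including the location model, when the error distribution is symmetric, unknown and possibly irregular at its centre. We impose two conditions on the errors. They hold uniformly over all normal scale mixtures, and they also allow poles, cusps and troughs. Under mild conditions on the design, we construct one estimator whose median error, at every sufficiently large sample size, is no greater than the minimax median error attainable with knowledge of the error distribution and a constant fraction of the observations. The fraction and the least sample size depend only on the design and on the constant in the two conditions. We give a formula for the optimal error, which can exceed the Hellinger modulus by a power of the sample size. As an application, we find the minimax rate, with its exact logarithmic factor, for $n$ normal observations with unknown variances of which at least $k$ are bounded by one, when $C\log n\le k\le n/4$.

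*Key words and phrases:* Adaptive estimation, Hellinger modulus, heteroskedasticity, nonregular model, ratewise efficient, scale mixture.

## 1. Introduction

Suppose that
$$Y_i=Z_i^{\mathrm T}\beta_0+U_i,\qquad i=1,\ldots,n. \tag{1.1}$$
The covariates $Z_i$ are drawn independently from a distribution $F_Z$ on $\mathbb R^d$. The errors $U_i$ are independent of the covariates and, unless stated otherwise, are drawn independently from a symmetric distribution $F$. The dimension $d$ is fixed, and $Z_i\equiv1$ gives the location model.

If $F$ has finite Fisher information, not knowing it costs nothing asymptotically (Stone (1975), Bickel (1982)). A pole, cusp or trough of the density at the origin can make rates faster than $n^{1/2}$ possible (Ibragimov and Has'minskii (1981)). Lai and Lee (2008) call an estimator *ratewise efficient* if it attains the best such rate, and ask how to find one when $F$ is unspecified. They derive the best rates for several power-type singularities, and show that suitable $L_p$ estimators attain them in all cases but one. Their bootstrap choice of $p$ is optimal among finitely many candidates, up to a slowly varying factor.

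Later work seeks guarantees that hold uniformly in $F$ at each sample size. Its usual benchmark is the Hellinger modulus $\omega_F(1/n)$, the largest shift of $F$ within squared Hellinger distance $1/n$ of $F$. Kao, Xu and Zhang (2024) study data-driven choices of $p\ge2$. Compton and Valiant (2025) attain the modulus, up to logarithmic factors in the sample size, for mixtures of boundedly many symmetric log-concave densities. Compton and Schramm (2026) extend this to regression. Han, Shetty and Shkrob (2026) treat normal scale mixtures, also with logarithmic losses. Wang and Gao (2026) remove the logarithms in the location model for symmetric unimodal densities with nondecreasing hazard rate. That condition excludes poles, troughs, narrow central spikes and heavy tails.

For errors with a central spike, the modulus is not in general the right target. Section 4 exhibits two-component normal mixtures for which the optimal error, with $F$ known, exceeds $\omega_F(C/n)$ by a power of $n$ for every fixed $C$. To decide whether ignorance of $F$ costs anything, one must therefore first determine what can be achieved when $F$ is known.

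We settle both questions on classes $\mathcal F_M$ of symmetric distributions whose irregularity is confined to the centre. One such class contains every normal scale mixture. Under mild conditions on $F_Z$, our main result, Theorem 4, provides a single estimator with the following property. If any estimator, built with knowledge of $F\in\mathcal F_M$, guarantees median error at most $r$ from $n_0$ observations, then ours has error at most $r$ with probability at least $1-e^{-n/(Cn_0)}$ from $n\ge Cn_0$ observations. The constant $C$ depends only on $M$ and $F_Z$.

Section 2 defines the optimal error and gives the lower bound. Section 3 constructs the estimator. Section 4 treats regularly varying densities and heteroskedastic normal errors, and Section 5 discusses the scope of the results. The Appendix contains the proofs.

## 2. Ratewise Efficiency

For $U\sim F$ and integers $l$ and $j$, define, with $0/0=0$,
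$$P_l=\mathbb P(|U|\le2^l),\qquad D_l=2P_l-P_{l+1},\qquad e_l=\frac{D_l^2}{P_{l+1}},\qquad J_j=\sum_{l\ge j}4^{j-l}e_l .$$
Thus $e_l$ is a chi-squared contrast between $[-2^l,2^l]$ and the surrounding shell of equal length. It lies in $[0,1]$ and tends to $1$ as $l\to\infty$. One may think of $J_j$ as the information about a shift of size $2^j$ that is visible at resolution $2^j$.

Call $j$ *$\kappa$-admissible* if
$$\sum_{l=j}^{m-1}J_l\ge\kappa(m-j)\quad\text{for every }m>j, \tag{2.1}$$
and put
$$\rho_F(\kappa)=\inf\{2^j: j\text{ is }\kappa\text{-admissible}\}.$$
Reducing an uncertainty of $2^m$ to $2^j$ requires $m-j$ binary digits per coordinate. With $\kappa$ of order $1/n$, condition (2.1) asks that the sample supply them, whatever the starting scale.

The function $\rho_F$ is nondecreasing, finite for $\kappa<1$ and infinite for $\kappa>4/3$. Since $J_{l-1}\ge J_l/4$,
$$\rho_F(\kappa/4)\le\rho_F(\kappa)/2, \tag{2.2}$$
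so constant factors can be absorbed into its argument. If $\rho_F(\kappa)=2^{j^*}$ is positive and finite, then
$$\sum_{l=j}^{j^*-1}J_l<\kappa(j^*-j)\quad\text{for every }j<j^*, \tag{2.3}$$
because the largest $j$ violating (2.3) would be admissible.

For $M\ge1$, let $\mathcal F_M$ consist of the symmetric distributions that have a locally absolutely continuous density $f$ on $\mathbb R\setminus\{0\}$, possibly with an atom at $0$, and satisfy for every $l$

**(B1)** $4^lI_l\le MJ_l$, where $I_l=\int_{|u|>2^l}f'^2/f$;

**(B2)** $\sup_{0\le r\le2^l}\{\mathbb P(|U|\le r)-2^{-l}rP_l\}^2\le MJ_lP_l$.

Condition (B1) says that the shell probabilities reveal a fixed fraction of the Fisher information away from the origin. Condition (B2) prevents a departure from flatness near the origin from being hidden by cancellation. Neither requires self-similarity, unimodality or moments.

**Proposition 1.** *For an absolute constant $M$, the class $\mathcal F_M$ contains*

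(i) *the law of $SG$, for $G$ standard normal and any independent $S\ge0$;*

(ii) *every symmetric density that is log-convex on $(0,\infty)$.*

*Further, let $f$ be a symmetric density, locally absolutely continuous away from $0$, with $\int_{|u|>\epsilon}u^2f'^2/f<\infty$ for every $\epsilon>0$. Then $f$ belongs to some $\mathcal F_M$ if*

(iii) *$f'$ or $-f'$ is regularly varying at $0+$, or $f$ is absolutely continuous on $\mathbb R$ with finite Fisher information.*

We use two conditions on the design.

**(A0)** $\mathbb P(Z_1^{\mathrm T}v=0)<1$ for every $v\ne0$.

**(A1)** $\mathbb E\|Z_1\|^{2+\gamma}+\mathbb E\|Z_1\|^{-\gamma}<\infty$ for some $\gamma\in(0,1)$.

The negative moment is automatically finite if the model has an intercept.

**Theorem 1.** *Assume* (A1), *and fix $M\ge1$ and $\epsilon>0$. There is $c=c(M,F_Z,\epsilon)>0$ such that, for every $n$, every $F\in\mathcal F_M$, every coordinate $k$ and every estimator $\tilde\beta$,*
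$$\inf_{\beta_0}\mathbb P\{|\tilde\beta_k-\beta_{0k}|<\rho_F(c/n)\}\le\epsilon .$$
*The estimator may be randomized and may depend on $F$ and $F_Z$.*

For regression-equivariant estimators the infimum is unnecessary. Theorem 1 cannot be proved by a two-point argument, since nearby parameters may be almost perfectly distinguishable in pairs. We show instead that the information at fine scales is too small to overcome the number of places in which it must be sought. The truncation used for this follows an idea from Gaussian multiplicative chaos (Berestycki (2017)). A related threshold arises in detecting a path in a tree (Arias-Castro, Candès, Helgason and Zeitouni (2008)).

## 3. An Adaptive Procedure

The estimator is built in two stages. Algorithm (A) attains the bound of Theorem 1, given a few inputs that depend on $M$ and $F_Z$. Algorithm (B) removes the need to know those inputs.

### 3.1. Algorithm (A): comparison of candidates across scales

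The inputs are an invertible rational matrix $\Gamma$ and integers $K,L,A\ge9$. Replace $Z_i$ by $\Gamma Z_i$, and transform the estimate back at the end. Let $\mathcal C_k$, $k=1,\ldots,d$, be the open $\ell_1$ ball of radius $1/2$ about the $k$th standard basis vector. Under (A0), some $\Gamma$ gives each of these cells positive probability. Let $\psi$ be the odd function with $\psi(u)=\min\{u,(2-u)_+\}$ for $u\ge0$.

*Step* 1. For a cell $\mathcal C_k$ and a point $b$, use the residuals $r_i=Y_i-Z_i^{\mathrm T}b$ with $Z_i\in\mathcal C_k$ to form
$$N_l=\#\{i:|r_i|\le2^l\},\qquad \hat\delta_l=\frac{2N_l-N_{l+1}}{N_{l+1}},\qquad \Psi_l=\sum_i\psi(2^{-l}r_i).$$

*Step* 2. For integers $m>j$, define
$$T_{j,m}(b)=\sum_{l=j}^{m-L}N_{l+1}\hat\delta_l^2,\qquad G_m(b)=\sum_{l\ge m+K}2^{m-l}\hat\delta_l\Psi_l,$$
and the score
$$S_{j,m}(b)=T_{j,m}(b)-|G_m(b)|-A(m-j).$$

*Step* 3. A *candidate* is a pair $(b,j)$ with $j\in\mathbb Z$ and $b\in2^{j-A}(\mathbb Z^d+\vartheta_j)$, where the $\vartheta_j$ are independent and uniform on $[0,1)^d$. Given candidates $(b,j)$ and $(b',j')$ with $b\ne b'$, define $m$ by $2^{m-1}<\|b-b'\|_\infty\le2^m$. If $m>\max(j,j')$, they play a *match at level $m$*. The match uses the cell whose index is the first coordinate attaining $\|b-b'\|_\infty$. A candidate wins if its score is strictly the larger of $S_{j,m}(b)$ and $S_{j',m}(b')$.

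*Step* 4. The *radius* of $(b,j)$ is the supremum of $2^j$ and of the values $2^m$ at which it fails to win a match. Return the centre $\hat\beta^A$ of the intersection of all closed $\ell_\infty$ balls with these centres and radii. If every radius is infinite, return $+\infty$ or $-\infty$ in each coordinate according to a fair coin.

Any two candidates are within the larger of their radii of each other. The balls are therefore pairwise intersecting boxes, and have a common point.

The statistic $T$ rewards fine structure at $b$, whether a peak or a trough. The statistic $G$ penalizes coarse asymmetry about $b$, with weights learned from the absolute residuals. Building an estimator from pairwise tests goes back to Le Cam (1973) and Birgé (2006), and $\Psi_l$ resembles the balance statistic of Compton and Valiant (2024). Logarithmic losses are avoided because the penalty counts only the scales between a candidate's resolution and its distance from its opponent.

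**Theorem 2.** *Assume* (A0) *and fix $M$. There are inputs for Algorithm* (A) *and a constant $C$, depending only on $M$ and $F_Z$, with the following property. Let the errors be independent, not necessarily identically distributed, with average distribution $F\in\mathcal F_M$. Then, for all $n$, $\beta_0$ and $x\ge1$,*
$$\mathbb P\{\|\hat\beta^A-\beta_0\|>\rho_F(Cx/n)\}\le e^{-x}.$$

### 3.2. Algorithm (B): selection among estimators with unknown rates

Let $\tilde\beta^{(1)},\tilde\beta^{(2)},\ldots$ be estimators, each defined for all sample sizes. Suppose they are *median-unbiased*: each coordinate exceeds its target with probability at most $1/2$, and falls below it with probability at most $1/2$. Treat the coordinates separately, as follows.

*Step* 1. For $1\le k\le B\le n$, compute $\tilde\beta^{(k)}$ on $B$ disjoint blocks of size $\lfloor n/B\rfloor$, with independent randomization. Let $\mathcal I_{k,B}$ be the interval of real $y$ such that fewer than $3B/4$ of the block estimates exceed $y$, and fewer than $3B/4$ lie below $y$.

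*Step* 2. Find the smallest $B\le n+1$ for which $\bigcap_{B\le B'\le n}\bigcap_{k\le B'}\mathcal I_{k,B'}$ is nonempty. Return a point of this set, taking its midpoint when it is bounded.

Intervals from blocks of median-unbiased estimates are used by Kuchibhotla, Balakrishnan and Wasserman (2024). Step 2 adapts the intersection device of Devroye, Lerasle, Lugosi and Oliveira (2016).

**Theorem 3.** *Let the observations be independent and identically distributed, and let $\hat\beta$ be the output of Algorithm* (B). *Suppose that $k\le B\le n$, and that $\|\tilde\beta^{(k)}-\beta_0\|_\infty\le r$ with probability at least $7/8$ at sample size $\lfloor n/B\rfloor$. Then $\mathbb P(\|\hat\beta-\beta_0\|_\infty>r)\le Cde^{-B/32}$, where $C$ is absolute.*

In particular, $\hat\beta$ inherits every regularly varying convergence rate of every estimator in the list, with no slowly varying loss.

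### 3.3. The adaptive estimator

Under symmetric errors, Algorithm (A) is median-unbiased for all inputs. Indeed, changing the signs of the errors and reflecting the grids through $\beta_0$ preserves their joint law, preserves all scores, and reflects the output. Let $\hat\beta_n$ be the result of applying Algorithm (B) to a fixed enumeration of all inputs for Algorithm (A). It depends on none of $F$, $M$ and $F_Z$.

**Theorem 4.** *Assume* (A0) *and fix $M$. There is $C=C(M,F_Z)$ such that the following hold for all $F\in\mathcal F_M$.*

(i) *For all $n$, $\beta_0$ and $x\ge1$,*
$$\mathbb P\{\|\hat\beta_n-\beta_0\|>\rho_F(Cx/n)\}\le e^{-x}.$$

(ii) *Assume also* (A1). *Suppose that some estimator $\tilde\beta$, based on $n_0$ observations and allowed to depend on $F$, satisfies $\sup_{\beta_0}\mathbb P(\|\tilde\beta-\beta_0\|>r)\le1/2$. Then, for every $n\ge Cn_0$,*
$$\sup_{\beta_0}\mathbb P(\|\hat\beta_n-\beta_0\|>r)\le e^{-n/(Cn_0)}.$$

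For normal scale mixtures in the location model, $C$ is an absolute constant.

## 4. Two Applications

We first return to the singularities studied by Lai and Lee (2008).

**Corollary 1.** *Assume* (A0) *and* (A1). *Let $f$ be a symmetric density, locally absolutely continuous away from $0$, with $\int_{|u|>\epsilon}u^2f'^2/f<\infty$ for every $\epsilon>0$. Suppose that one of the following holds:*

(a) *$uf'(u)/f(u)\to\zeta-1$ as $u\downarrow0$, where $\zeta>0$ and $\zeta\ne1$;*

(b) *$0<f(0+)<\infty$, and $f'$ or $-f'$ is regularly varying at $0+$ with index $q-1>-1$;*

(c) *$f$ is absolutely continuous on $\mathbb R$ with finite Fisher information.*

*Let $r_n\to\infty$ satisfy $r_n^2\sim n\int_{|u|>1/r_n}f'^2/f$. Then $\hat\beta_n-\beta_0=O_p(1/r_n)$ uniformly in $\beta_0$, and no estimator has error $o_p(1/r_n)$ uniformly in $\beta_0$.*

Our smoothness assumptions are somewhat stronger than those of Lai and Lee, but the slowly varying factors need not converge. When these factors have positive limits, case (a) gives the orders $n^{1/\zeta}$, $(n\log n)^{1/2}$ and $n^{1/2}$ for $\zeta<2$, $\zeta=2$ and $\zeta>2$. The middle rate is the one that their $L_p$ estimators miss.

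Next, let $Y_i\sim N(\beta_0,\sigma_i^2)$ be independent, with unknown nonrandom variances (Chierichetti, Dasgupta, Kumar and Lattanzi (2014)). In the subset-of-signals model, at least $k$ of the $\sigma_i$ are at most $1$. Let $R(n,k)$ be the infimum of the errors that can be guaranteed with probability $3/4$, uniformly over $\beta_0$ and all such variances. Put $y=n^{1/2}/k^2$. Liang and Yuan (2020) obtained lower bounds of order $y$ for large $y$ and $y^{1/3}$ for small $y$, on restricted ranges of $k$. Compton and Valiant (2024) matched them up to logarithmic factors.

**Corollary 2.** *There is an absolute constant $C$ such that, uniformly over $C\log n\le k\le n/4$,*
$$R(n,k)\asymp y^{1/3}+y\log(e+y).$$
*Algorithm* (A), *with inputs that do not depend on $n$ or $k$, attains this rate.*

One logarithm is thus necessary when $k\ll n^{1/4}$, and none is needed when $k\ge n^{1/4}$. The least favourable distribution in the proof is a two-component normal mixture. For $k\asymp n^{1/8}$ it has $\omega_F(C/n)\le2$, for every fixed $C$ and all large $n$. Yet its optimal error, with $F$ known, is of order $n^{1/4}\log n$.

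## 5. Conclusion and Discussion

On $\mathcal F_M$, and under (A0) and (A1), the minimax median error lies between $\rho_F(c/n)$ and $\rho_F(C/n)$ whether or not $F$ is known. Some restriction on $F$ is unavoidable. Theorems 1.5 and 1.6 of Compton and Valiant (2025) show that ignorance has a polynomial price over all symmetric unimodal densities.

Our conditions exclude jumps away from the centre, so the results complement those of Wang and Gao (2026) and do not contain them. We do not treat asymmetric errors or growing dimension, and optimality is proved only at fixed confidence levels. The constants are large. Algorithm (A) compares countably many candidates, and we make no claim about its computation.

## Appendix

Positive constants $c$ and $C$ may change from line to line. They may depend on $M$ and $F_Z$, but not on $F$ or $n$. Taking $r=2^{l-1}$ in (B2) gives $e_{l-1}\le4MJ_l$, so
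$$J_l/4\le J_{l-1}\le5MJ_l. \tag{A.1}$$
We write $H^2(f,g)=\int(f^{1/2}-g^{1/2})^2$ and use $I_l=4\int_{|u|>2^l}\{(f^{1/2})'\}^2$.

### A.1. Proof of Proposition 1

Put $h=2^l$. Suppose first that $f$ is monotone on $(0,2h]$, with no atom if it increases. The function $\phi(r)=\mathbb P(|U|\le r)-2rf(h)$ has constant sign on $[0,h]$, its modulus increases there, and $|\phi(h)|\le|D_l|$. The deviation in (B2) equals $|\phi(r)-r\phi(h)/h|$, so it is at most $\min(|D_l|,P_l)$. Since $P_{l+1}\le3\max(|D_l|,P_l)$, (B2) holds at this $l$ with $M=3$.

For (B1) it suffices to show, for each $l$, that
$$h^2\int_{h<|u|\le2h}f'^2/f\le Ce_l. \tag{A.2}$$

In case (i), let $\Delta=\mathbb E\min(h^3/S^3,1)$ and $\alpha=\mathbb E[h/S;S>h]$. Then $D_l\asymp\Delta$ and $P_{l+1}\le\Delta+2\alpha$, so $e_l\ge c\min(\Delta,\Delta^2/\alpha)$. On the shell, $hf\ge c\alpha$ and $h^2|f'|\le C\Delta$. Schwarz's inequality applied to the mixture also gives $h^3f'^2/f\le C\Delta$ there. These bounds imply (A.2).

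In case (ii), put $a=-hf'(h+)/f(h)$. By log-convexity, the left side of (A.2) is at most $2hf(h)a\min(a,1)$, and $D_l\ge\phi(h)\ge hf(h)a$. As $P_{l+1}\le D_l+4hf(h)$, we get $e_l\ge hf(h)a^2/(a+4)$, which proves (A.2).

In case (iii), both conditions hold for $h$ bounded away from $0$, because $J_l$ is then bounded below. Moreover $J_l\ge c4^l$ for $l\le0$, so it remains to treat small $h$.

If $\pm f'$ is regularly varying, then $f$ is monotone near $0$ and $|f'|\asymp|f'(h)|$ on $[h/2,4h]$. Nonnegativity of $f$ then gives $f\asymp f(h)\ge ch|f'(h)|$ on $[h,2h]$. Also $|D_l|\ge ch^2|f'(h)|$ and $P_{l+1}\le|D_l|+Chf(h)$. Hence $e_l\ge ch^3f'(h)^2/f(h)$, which is (A.2).

If the Fisher information $I$ is finite, (B1) is immediate. The deviation in (B2) is at most $2h\int_{-h}^h|f'|\le2h(IP_l)^{1/2}$, so (B2) holds too. ∎

### A.2. Proof of Theorem 1

Write $h=2^l$ and $\bar f=P_l/(2h)$. Let $g_l$ be the probability density equal to $\bar f$ on $[-h,h]$ and to $f$ elsewhere. Define
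$$\tau_l=\log\mathbb E\big[g_l(U)/g_{l+1}(U)\,\big|\,|U|\le2h\big],$$
with $\tau_l=0$ if $P_{l+1}=0$.

**Lemma 1.** *Let $F\in\mathcal F_M$. Then*

(i) *$H^2(g_{l-1},g_l)+H^2(g_l,g_l(\cdot+s))\le CJ_l$ for $|s|\le h$;*

(ii) *$0\le P_{l+1}\tau_l\le CJ_l$;*

(iii) *$\mathbb E[f(U+s)/g_l(U);U\ne0]\le1+CJ_l$ for $h/8<|s|\le h/2$.*

*Proof.* Put $w=(J_l/h)^{1/2}$. By (B1), (A.1) and Schwarz's inequality, $f^{1/2}$ has total variation at most $Cw$ on $[h/16,4h]$. Also $\{P_l^{1/2}-(P_{l+1}-P_l)^{1/2}\}^2\le e_l$, so $|f^{1/2}-\bar f^{1/2}|\le Cw$ there. Hence $g_l^{1/2}$ and $g_{l-1}^{1/2}$ oscillate by at most $Cw$ on $[-4h,4h]$. This gives (i), with (B1) controlling the region $|u|>2h$.

The quantity $e^{\tau_l}-1$ is the average of $(g_l/g_{l+1}-1)^2$ over $[-2h,2h]$. It is at most $(2a+a^2)^2$, where $a^2=CJ_l/P_{l+1}$. Since $\log\{1+(2a+a^2)^2\}\le Ca^2$, (ii) follows.

For (iii) we may assume $P_l>0$. Because $\int_{-h}^h(f-\bar f)\le0$, the expectation is at most
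$$1+\bar f^{-1}\int_{-h}^h\{f(u+s)-\bar f\}\{f(u)-\bar f\}\,du .$$
Split the integral at $u=-s/2$. On each piece, one factor has its argument between $h/16$ and $2h$ in modulus. Its supremum and total variation are therefore at most $Cw\max(w,\bar f^{1/2})$.

The other factor has its argument in $[-h,h]$. By (B2) and symmetry, its integral over any subinterval is at most
$$C\min\{(J_lP_l)^{1/2},P_l\}\le Ch\bar f^{1/2}\min(w,\bar f^{1/2})$$
in modulus. Integration by parts bounds each piece by $Chw^2\bar f=CJ_l\bar f$. ∎

*Reduction.* By (A1) and Fubini's theorem, almost every $v$ makes $X=Z_1^{\mathrm T}v$ satisfy $\mathbb E|X|^{2+\gamma}+\mathbb E|X|^{-\gamma}<\infty$. Choose such a $v$, scaled so that $v_k=1$. Restrict attention to $\beta_0=\theta v$, and put $X_i=Z_i^{\mathrm T}v$. Define integers $\lambda_i$ by $2^{\lambda_i-1}<|X_i|\le2^{\lambda_i}$.

Let $\kappa=c_0/n$, where $c_0<1$ will be chosen small in terms of $\epsilon$. There is nothing to prove if $\rho_F(\kappa)=0$. Otherwise rescale by a power of two so that $\rho_F(\kappa)=1$. By (2.3), and since $J_l\le4^{l+1}J_{-1}$ for $l\ge0$,
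$$\sum_{l=j+\lambda}^{\lambda}J_l\le C\kappa(1+|j|)(1+|\lambda|+4^\lambda),\qquad j\le0,\ \lambda\in\mathbb Z. \tag{A.3}$$
The last factor has finite expectation at $\lambda=\lambda_1$, even after multiplication by $1+\lambda^2$.

If $F$ has an atom, $e_l$ tends to its mass as $l\to-\infty$. By (2.3) that mass is at most $\kappa$. So no $U_i$ vanishes, except with probability at most $c_0$.

*A truncation event.* For $j\le0$ set
$$\Pi_j=\prod_i\frac{g_{j+\lambda_i}(U_i)}{g_{\lambda_i}(U_i)},\qquad A_j=\sum_i\sum_{l=j+\lambda_i}^{\lambda_i-1}\tau_l\,1\{|U_i|\le2^{l+1}\}.$$
As $j$ decreases, $\Pi_je^{-A_j}$ is a mean-one martingale for the filtration generated by the $X_i$ and the $U_i1\{|U_i|>2^{j+\lambda_i}\}$. By Doob's inequality, $\Pi_j\le e^{A_j}/\epsilon$ for all $j\le0$, except with probability $\epsilon$.

Let $p_\lambda=\mathbb P(\lambda_1=\lambda)$. The count $\#\{i:\lambda_i=\lambda,|U_i|\le2^l\}$, divided by its mean $np_\lambda P_l$, is also a martingale as $l$ decreases, so long as the mean is positive. Except with probability $4\epsilon$, these counts are therefore at most $(1+\lambda^2)np_\lambda P_l/\epsilon$ for all $\lambda$ and $l$.

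Combining this with Lemma 1(ii) and (A.3), we obtain an event $\Omega$, of probability at least $1-5\epsilon-c_0$, on which no $U_i$ vanishes and
$$\Pi_j\le\epsilon^{-1}\exp\{Cc_0(1+|j|)/\epsilon\}\quad\text{for all }j\le0. \tag{A.4}$$

*Likelihood near the truth.* Define
$$\Lambda(t)=\prod_i\frac{f(U_i+X_it)}{g_{\lambda_i}(U_i)},\qquad \Lambda_0(t)=\prod_i\frac{g_{\lambda_i}(U_i+X_it)}{g_{\lambda_i}(U_i)} .$$
Let $2^{j-2}<|t|\le2^{j-1}$ with $j\le0$, and write
$$\Lambda(t)=\Pi_j\prod_i\frac{f(U_i+X_it)}{g_{j+\lambda_i}(U_i)}.$$
Lemma 1(iii) applies to each factor of the product. With (A.3) and (A.4), it gives, for small $c_0$,
$$\mathbb E[\Lambda(t);\Omega]\le\epsilon^{-1}\exp\{Cc_0(1+|j|)/\epsilon\}\le\epsilon^{-1}|t|^{-1/2}.$$
Fix $r\le1/4$. By Markov's inequality, on $\Omega$ and outside a further event of probability $\epsilon$,
$$\int_{-2r}^{2r}\Lambda(t)\,dt\le6r^{1/2}/\epsilon^2. \tag{A.5}$$

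*Total likelihood.* Let $|t|\le1/2$. The $i$th factor of $\Lambda_0(t)$ equals $1$ when $|U_i|\le2^{\lambda_i-1}$. So its law is unchanged if $U_i$ is drawn from $g_{\lambda_i-1}$.

By Lemma 1(i) and (A.3), the joint laws of the sample with error densities $g_{\lambda_i-1}$, $g_{\lambda_i}$ and $g_{\lambda_i}(\cdot+X_it)$ are within $Cc_0^{1/2}$ of each other in total variation. Hence $\mathbb P\{\Lambda_0(t)<1/2\}\le Cc_0^{1/2}$. Integrating over $|t|\le 1/2$ shows that $\int_{\mathbb R}\Lambda_0\ge1/4$, except with probability $Cc_0^{1/2}$.

Let $U^\perp$ be the component of $(U_1,\ldots,U_n)$ orthogonal to $(X_1,\ldots,X_n)$. Given the design, $\int\Lambda/\int\Lambda_0$ is the ratio of the densities of $U^\perp$ under $\prod f$ and under $\prod g_{\lambda_i}$. The probability that no $U_i$ vanishes and this ratio is at most $\epsilon$ is therefore at most $\epsilon$.

Choose $r$ so that $24r^{1/2}\le\epsilon^4$. By (A.5), for small $c_0$ and except with probability $C\epsilon$, no $U_i$ vanishes and
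$$\int_{-2r}^{2r}\Lambda\le\epsilon\int_{\mathbb R}\Lambda. \tag{A.6}$$

*Conclusion.* Condition on the design, on $U^\perp$, on any randomization, and on no $U_i$ vanishing. Write $U_i=U_i^\perp+\xi X_i$. Then $\xi$ has a density $q$ with $q(\xi+t)=\Lambda(t)/\int\Lambda$, and $\tilde\beta_k$ is a function $T(\theta+\xi)$.

Let $E$ be the set of $\xi\in[-R_0,R_0]$ for which (A.6) holds. Every interval of length $2r$ meets $E$ in a set of $q$-measure at most $\epsilon$. Substituting $z=\theta+\xi$ gives
$$\int_{-R}^R\int_Eq(\xi)\,1\{|T(\theta+\xi)-\theta|\le r\}\,d\xi\,d\theta\le2(R+R_0)\epsilon .$$
Take expectations, divide by $2R$, and let $R\to\infty$ and then $R_0\to\infty$. This gives
$$\inf_\theta\mathbb P\{|\tilde\beta_k-\theta|\le r\rho_F(c_0/n)\}\le C\epsilon.$$
Rescaling $\epsilon$ and absorbing $r$ by (2.2) completes the proof. ∎

### A.3. Proof of Theorem 2

Choose $\Gamma$ so that every cell has positive probability. Work in the transformed coordinates, with the grids fixed. We choose $K$, $L$ and $A$ in that order, and each constant is independent of the inputs not yet chosen.

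Let $j$ be $\kappa$-admissible, and let $(b^*,j)$ be a candidate with $\|b^*-\beta_0\|_\infty\le2^{j-A-1}$. We show that, if $n\kappa\ge Cx$, this candidate wins all its matches with probability at least $1-e^{-x}$. Its radius is then $2^j$, and the error is at most $2^{j+1}$ in the $\ell_\infty$ norm. The theorem follows on taking the infimum over admissible $j$ and using (2.2).

*Preliminaries.* Fix a cell $\mathcal C_k$ and put $\nu=n\mathbb P(Z_1\in\mathcal C_k)$. For a point $b$, let $t$ be distributed as $Z_1^{\mathrm T}(\beta_0-b)$ given $Z_1\in\mathcal C_k$, independently of $U\sim F$. A sum $\sum_i\phi(r_i)$ over the cell has mean $\nu\mathbb E\phi(U+t)$. Put
$$Q_l=\mathbb P(|U+t|\le2^l),\qquad \delta_l=(2Q_l-Q_{l+1})/Q_{l+1},\qquad \chi_l=D_l/P_{l+1}^{1/2}.$$
Thus $\chi_l^2=e_l$. At $b^*$ we have $|t|\le2^{j-A}$. At an opponent in a match at level $m$, in the cell used for that match,
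$$t\text{ has constant sign and }2^{m-3}\le|t|\le2^{m+1}. \tag{A.7}$$

**Lemma 2.** (i) *If $|t|\le s_0\le2^{l-1}$, then*
$$|Q_{l+1}^{1/2}-P_{l+1}^{1/2}|+|\delta_lQ_{l+1}^{1/2}-\chi_l|\le Cs_02^{-l}J_l^{1/2}.$$

(ii) *If $|t|\ge2^{m-3}$ and $l\le m-5$, then $\delta_l^2Q_{l+1}\le C4^{l-m}J_m$.*

*Proof.* Let $u=Q_l^{1/2}$ and $v=(Q_{l+1}-Q_l)^{1/2}$. Then $Q_{l+1}^{1/2}=(u^2+v^2)^{1/2}$ and $\delta_lQ_{l+1}^{1/2}=(u^2-v^2)/(u^2+v^2)^{1/2}$. Both are 2-Lipschitz functions of $(u,v)$. By Minkowski's inequality, it suffices to bound the relevant differences of $u$ and $v$ for a constant $t\ge0$. Put $h=2^l$.

For (i), $v$ is the $L_2$ norm of a translate of $f^{1/2}$ over the shell, so it changes by at most $tI_{l-1}^{1/2}$. By symmetry, $Q_l=P_l-\alpha+\alpha'$, where $\alpha=\int_{h-t}^hf\le P_l$ and $\alpha'=\int_h^{h+t}f$. So $u$ changes by at most $|\alpha'^{1/2}-\alpha^{1/2}|\le tI_{l-1}^{1/2}$.

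For (ii), translating each half of the inner interval by $h$ carries it onto half of the shell. All the points involved lie at distance at least $2^{m-4}$ from the centre of $F$. Hence $|u-v|\le ChI_{m-4}^{1/2}$. Both claims now follow from (B1) and (A.1). ∎

Let $N$ be a sum of independent indicators with mean $\mu$, and put
$$\mathcal K(N,\mu)=N\log(N/\mu)-N+\mu\ge(N^{1/2}-\mu^{1/2})^2.$$
By Chernoff's bound, each of $\mathcal K1\{N\ge\mu\}$ and $\mathcal K1\{N\le\mu\}$ exceeds $y$ with probability at most $e^{-y}$.

Call $W$ a *noise term* if $\mathbb Ee^{|W|/C}\le2$. Linear combinations of noise terms with bounded total absolute weight are again noise terms. Put $\xi_l=|\hat\delta_l-\delta_l|(\nu Q_{l+1})^{1/2}$. The Lipschitz property above and $|\hat\delta_l|\le1$ show that $\xi_l^2$ is a noise term.

*The statistic $G$.* Let $b$ be $b^*$ or an opponent at level $m$. In this part, sums run over $l\ge m+K$. Put
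$$\mathcal H=\sum4^{m-l}e_l=4^{-K}J_{m+K},\qquad \eta_l=2^{m-l}J_l^{1/2},\qquad \Xi=\sum4^{m-l}\xi_l^2 .$$
Then $\Xi$ is a noise term. Since $J_l\le4^{l-m-K}J_{m+K}$, we also have $\sum4^{m-l}\eta_l^2\le2\cdot4^{-K}\mathcal H$.

Write $G_m=G^{(1)}+G^{(2)}+G^{(3)}$, where
$$G^{(1)}=\sum2^{m-l}\hat\delta_l\mathbb E\Psi_l,\qquad G^{(2)}=\sum2^{m-l}\delta_l(\Psi_l-\mathbb E\Psi_l),$$
$$G^{(3)}=\sum2^{m-l}(\hat\delta_l-\delta_l)(\Psi_l-\mathbb E\Psi_l).$$

Let $P_l(s)$, $D_l(s)$ and $\chi_l(s)$ be defined with $U+s$ in place of $U$. Symmetry gives $\mathbb E\psi(2^{-l}U)=0$, so $\mathbb E\Psi_l=\nu2^{-l}\mathbb E\int_0^tD_l(s)\,ds$. Therefore
$$G^{(1)}=\mathbb E_t\,2^{-m}\int_0^t\Theta(s)\,ds,\qquad \Theta(s)=\nu\sum4^{m-l}\hat\delta_lD_l(s),$$
where $\mathbb E_t$ averages over $t$ only.

For $|s|\le2^{m+1}$, Lemma 2(i) gives
$$\chi_l(s)=\chi_l+O(\eta_l),\qquad \hat\delta_lP_{l+1}(s)^{1/2}=\chi_l+O(\eta_l+\xi_l\nu^{-1/2}).$$
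Multiplying these,
$$|\hat\delta_lD_l(s)-e_l|\le e_l/4+C\eta_l^2+C\xi_l^2/\nu .$$
Choose $K$ so large that this yields $|\Theta(s)-\nu\mathcal H|\le\nu\mathcal H/2+C\Xi$. By (A.7), $|G^{(1)}|\ge\nu\mathcal H/16-C\Xi$ at an opponent. At $b^*$ we have $|t|\le2^{m-9}$, so $|G^{(1)}|\le\nu\mathcal H/256+C\Xi$.

Next, $\sum_l\psi(2^{-l}r)^2\le C$ for all $r$. Schwarz's inequality gives
$$\Big\{\sum2^{m-l}\delta_l\psi(2^{-l}r)\Big\}^2\le C\sum4^{m-l}\delta_l^2\,1\{|r|\le2^{l+1}\}.$$
So $G^{(2)}$ is a sum of independent, bounded, centred variables. By Lemma 2(i), its variance is at most $C\nu\mathcal H$. Bernstein's inequality gives $|G^{(2)}|\le\nu\mathcal H/256+Cy$, except with probability $2e^{-y}$.

Bernstein's inequality also gives $|\Psi_l-\mathbb E\Psi_l|\le C\{(\nu Q_{l+1}y)^{1/2}+y\}$, except with probability $2e^{-y}$. Its product with $|\hat\delta_l-\delta_l|$ is then at most $C(\xi_ly^{1/2}+y)$. Each such product is therefore a noise term, and so is $G^{(3)}$.

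By (A.1), $\mathcal H\ge(20M)^{-K}J_m$. Thus there is $c_1>0$ such that, for each opponent $b$ and each $y\ge1$, except with probability $Ce^{-y}$,
$$|G_m(b)|-|G_m(b^*)|\ge c_1\nu J_m-Cy. \tag{A.8}$$

*The statistic $T$.* For a candidate $(b,j')$, put
$$V=\sum N_{l+1}\delta_l^2,\qquad R=\sum N_{l+1}(\hat\delta_l-\delta_l)^2,$$
with sums now over $j'\le l\le m-L$. Then $V/2-R\le T_{j',m}\le2V+2R$.

By Pinsker's inequality and the chain rule for relative entropy, $R\le2\sum\mathcal K(N,\mathbb EN)$. This last sum runs over the innermost count $N_{j'}$ and the shell counts $N_{l+1}-N_l$.

Counts of independent observations in disjoint sets are negatively associated (Dubhashi and Ranjan (1998)). Thus a product of nonnegative functions of the individual counts, all monotone in the same direction, has mean at most the product of the means. Apply this separately to the two monotone parts of $\mathcal K$, and use Schwarz's inequality. We obtain $\mathbb Ee^{R/8}\le2^{m-j'}$, and hence
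$$\mathbb P\{R>8(m-j')+8y\}\le e^{-y}. \tag{A.9}$$

Suppose that $(b,j')$ is an opponent at level $m$. The contribution $W$ of one residual $r$ to $V$ satisfies, by telescoping,
$$e^W-1\le2\sum\delta_l^2e^{m-L-l}\,1\{|r|\le2^{l+1}\}.$$
Lemma 2(ii) and $e<4$ give $\log\mathbb Ee^V\le C4^{-L}\nu J_m$. Choose $L$ so that $2C4^{-L}\le c_1/2$. Then, except with probability $2e^{-y}$,
$$T_{j',m}(b)\le c_1\nu J_m/2+C(m-j')+Cy. \tag{A.10}$$

Now consider $b^*$. Suppose that $N_l<\nu Q_l/2-y$ for some $l\ge j$, and let $a$ be the value of that count. Then the count at the first level $l'\ge j$ with $\nu Q_{l'}>2(a+y)$ is at most $a$. For fixed $a$, this has probability at most $e^{-(a+y)/4}$.

Sum over $a\ge0$, and apply (A.9) at every level $m$. Except with probability $e^{-x}/2$, for all cells and all $m>j$,
$$T_{j,m}(b^*)\ge\frac\nu4\sum_{l=j}^{m-L}\delta_l^2Q_{l+1}-Cx(m-j).$$
Lemma 2(i) gives $\delta_l^2Q_{l+1}\ge e_l/2-C4^{-A}J_l$, so
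$$T_{j,m}(b^*)\ge\frac\nu8\sum_{l=j}^{m-L}e_l-C4^{-A}\nu\sum_{l=j}^{m-1}J_l-Cx(m-j). \tag{A.11}$$

*All matches at once.* For given $m>\max(j,j')$, there are at most $2^{d(m-j'+A+2)}$ opponents $(b,j')$ at level $m$. Use (A.8) and (A.10) with
$$y=(d+1)(m-j'+A+2)+(m-j)+x+C.$$
The failure probabilities then sum to at most $e^{-x}/2$.

The identity $J_l=e_l+J_{l+1}/4$ and (A.1) give a constant $c_2>0$, depending on $L$, such that
$$\frac18\sum_{l=j}^{m-L}e_l+\frac{c_1}2J_m\ge2c_2\sum_{l=j}^{m-1}J_l .$$
Combine this with (A.8), (A.10) and (A.11). With probability at least $1-e^{-x}$, in every match,
$$S_{j,m}(b^*)-S_{j',m}(b)\ge(2c_2-C4^{-A})\,\nu\sum_{l=j}^{m-1}J_l+(A-C)(m-j')-C(A+x)(m-j).$$
Choose $A\ge C$ so large that $C4^{-A}\le c_2$. By (2.1), the right side is at least $\{c_2\nu\kappa-C(A+x)\}(m-j)$. This is positive once $n\kappa$ exceeds a sufficiently large multiple of $x$. ∎

### A.4. Proofs of Theorems 3 and 4

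Consider one coordinate. By Hoeffding's inequality, $\mathcal I_{k,B}$ misses the true value with probability at most $2e^{-B/8}$. So all intervals $\mathcal I_{k',B'}$ with $B'\ge B$ and $k'\le B'$ contain it, except with probability $\sum_{B'\ge B}2B'e^{-B'/8}$. On this event the output lies in $\mathcal I_{k,B}$.

Except with probability $e^{-B/32}$, at most $B/4$ of the block estimates err by more than $r$. In that case $\mathcal I_{k,B}$ lies within $r$ of the true value. Summing over coordinates proves Theorem 3.

For Theorem 4(i), let $k$ index the inputs supplied by Theorem 2. That theorem, with $x=3$, verifies the hypothesis of Theorem 3 with $r=\rho_F(CB/n)$. Take $B=\lceil C'x\rceil$ with $C'\ge k$ sufficiently large, and absorb the factor $d^{1/2}$ by (2.2). If $B>n$, the asserted bound is infinite.

For (ii), Theorem 1 with $\epsilon=1/4$ forces $r\ge\rho_F(c/n_0)$. Apply (i) with $x=cn/(Cn_0)$ and enlarge $C$. ∎

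### A.5. Proofs of Corollaries 1 and 2

For Corollary 1, Proposition 1(iii) applies. In cases (a) and (b), Karamata's theorem gives $e_l\asymp h^3f'(h)^2/f(h)$ as $h=2^l\to0$. Hence $J_j\asymp4^jI_j$ as $j\to-\infty$. In case (c), both sides are of order $4^j$.

The function $s^2\int_{|u|>s}f'^2/f$ is regularly varying at $0$ with positive index. An admissible $j$ must have $J_j\ge\kappa$, and $j$ is admissible if $J_l\ge\kappa$ for all $l\ge j$. It follows that $\rho_F(a/n)\asymp1/r_n$ for every fixed $a>0$. Theorems 1 and 4 now give Corollary 1.

*Upper bound in Corollary* 2. The average error distribution is a normal scale mixture with $D_0\ge ck/n$ and $P_0\ge ck/n$. By Theorem 2, it suffices to bound $\rho=\rho_F(C_0/n)$ for a fixed $C_0$. We may assume $\rho=2^{j^*}>0$.

The numbers $a_l=(2^{-l}P_l)^{1/2}$ are nonincreasing, and $a_l-a_{l+1}\le2^{-l/2}e_l^{1/2}$. By (2.3), $J_{j^*}\le C/n$, so $e_l\le C4^l/(n\rho^2)$ for $l\ge j^*$. Sum the increments up to $2^l\asymp\rho n^{1/2}$, and use $a_l\le2^{-l/2}$ at that level. This gives
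$$a_{j^*}^2\le C/(\rho n^{1/2}).$$
Also $e_0\ge ck^2/(n^2a_1^2)$.

If $\rho\le1$, then $C/n\ge J_{j^*}\ge\rho^2e_0\ge c\rho^3k^2n^{-3/2}$. Hence $\rho\le Cy^{1/3}$.

If $\rho\ge2$, then (2.3) gives $\sum_{l=0}^{j^*-1}e_l\le C_0j^*/n$. Thus $a_1\le a_{j^*}+C(j^*/n)^{1/2}$, and
$$k^2\le Cj^*(n^{1/2}/\rho+j^*). \tag{A.12}$$
At most $C\log n$ indices $l\ge0$ have $P_{l+1}>3P_l/2$. Every other index $l\ge0$ has $e_l\ge P_l/6\ge2C_0/n$, since $k$ is large. Therefore $j^*\le C\log n$. When $k$ exceeds a large multiple of $\log n$, (A.12) gives $\rho\le Cy\log\rho$. Hence $\rho\le Cy\log(e+y)$.

*Lower bound in Corollary* 2. Let $\eta=2k/n$ and
$$F=(1-\eta)N(0,\sigma^2)+\eta N(0,1),\qquad \sigma=rn^{1/2}\ge1.$$
With probability at least $1-e^{-k/4}$, a sample from $F$ has at least $k$ observations from the second component. By Theorem 1, $R(n,k)\ge\rho_F(c_0/n)$ for an absolute $c_0>0$.

For $h=2^l\le\sigma$ we have $D_l\le C\{h^3/\sigma^3+\eta\min(h^3,1)\}$ and $P_{l+1}\ge ch/\sigma$. Using $e_l\le1$ for larger $h$, we get, with $s=2^j$,
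$$nJ_j\le C\{s^2/r^2+(r/y)\min(s^2,1/s)\}. \tag{A.13}$$
Taking $r=y^{1/3}$ gives $nJ_j\le Cs^2/r^2$, so $R(n,k)\ge cy^{1/3}$.

For large $y$, take instead $r=ay\log y$ with $0<a\le1$. An admissible $j$ has $nJ_j\ge c_0$, so by (A.13) either $s\ge cr$ or $s\le C\log y$. In the second case, the sum of $nJ_l$ over $s\le2^l\le r$ is at most $C(1+a\log y)$. This sum has at least $\log_2(ay/C)$ terms. For small fixed $a$ and large $y$, that contradicts (2.1). Hence $R(n,k)\ge cy\log y$.

Finally, for this last $F$ and any $|t|\ge2$,
$$F[-1,1]-F[t-1,t+1]\ge c\eta,\qquad F[-1,1]\le\eta+1/\sigma.$$
Thus $nH^2(F,F(\cdot-t))\ge c\min(k,\log y)$. This proves the statement about the Hellinger modulus in Section 4. ∎

## References

Arias-Castro, E., Candès, E. J., Helgason, H. and Zeitouni, O. (2008). Searching for a trail of evidence in a maze. *Ann. Statist.* **36**, 1726-1757.

Berestycki, N. (2017). An elementary approach to Gaussian multiplicative chaos. *Electron. Commun. Probab.* **22**, no. 27.

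Bickel, P. J. (1982). On adaptive estimation. *Ann. Statist.* **10**, 647-671.

Birgé, L. (2006). Model selection via testing: an alternative to (penalized) maximum likelihood estimators. *Ann. Inst. H. Poincaré Probab. Statist.* **42**, 273-325.

Chierichetti, F., Dasgupta, A., Kumar, R. and Lattanzi, S. (2014). Learning entangled single-sample Gaussians. *Proc. 25th ACM-SIAM Symposium on Discrete Algorithms*.

Compton, S. and Schramm, T. (2026). Algorithms for adaptive and heteroskedastic linear regression at the computational threshold. arXiv:2608.18402.

Compton, S. and Valiant, G. (2024). Near-optimal mean estimation with unknown, heteroskedastic variances. *Proc. 56th ACM Symposium on Theory of Computing*.

Compton, S. and Valiant, G. (2025). Attainability of two-point testing rates for finite-sample location estimation. arXiv:2502.05730.

Devroye, L., Lerasle, M., Lugosi, G. and Oliveira, R. I. (2016). Sub-Gaussian mean estimators. *Ann. Statist.* **44**, 2695-2725.

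Dubhashi, D. and Ranjan, D. (1998). Balls and bins: a study in negative dependence. *Random Structures Algorithms* **13**, 99-124.

Han, Y., Shetty, A. and Shkrob, J. (2026). An empirical Bayes perspective on heteroskedastic mean estimation. Preprint.

Ibragimov, I. A. and Has'minskii, R. Z. (1981). *Statistical Estimation: Asymptotic Theory*. Springer-Verlag, New York.

Kao, Y.-C., Xu, M. and Zhang, C.-H. (2024). Choosing the $p$ in $L_p$ loss: adaptive rates for symmetric mean estimation. *Proc. 37th Conference on Learning Theory*.

Kuchibhotla, A. K., Balakrishnan, S. and Wasserman, L. (2024). The HulC: confidence regions from convex hulls. *J. Roy. Statist. Soc. Ser. B* **86**, 586-622.

Lai, P. Y. and Lee, S. M. S. (2008). Ratewise efficient estimation of regression coefficients based on $L_p$ procedures. *Statist. Sinica* **18**, 1619-1640.

Le Cam, L. (1973). Convergence of estimates under dimensionality restrictions. *Ann. Statist.* **1**, 38-53.

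Liang, Y. and Yuan, H. (2020). Learning entangled single-sample Gaussians in the subset-of-signals model. *Proc. 33rd Conference on Learning Theory*.

Stone, C. J. (1975). Adaptive maximum likelihood estimators of a location parameter. *Ann. Statist.* **3**, 267-284.

Wang, Q. and Gao, C. (2026). Instance-optimal adaptive location estimation via multiscale mid-summaries. arXiv:2609.20749.
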